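# Identifiable Unbalanced Optimal Transport using Two Subpopulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport (OT) explains the change of a population by a transport map and a scaling factor. One source and one target measure cannot separate the two, so the inferred growth depends on a penalty chosen by the user. We show that one heritable binary label removes this ambiguity in every dimension. If the frequency of the label has a single local maximum and countably many critical values, then the labelled and unlabelled subpopulations determine both the map and the scaling factor. This holds for every $C^1$ cost that is twisted in both variables, with no growth penalty and no regularity of either unknown. For homeomorphic maps a generic smooth label suffices. As a consequence, three unlabelled snapshots determine a time-homogeneous model under a condition that can be checked on the data. For bi-Lipschitz maps in dimension $d\ge2$, we prove that the minimax error from $n$ labelled samples is $n^{-1/(d+3)}$, up to a logarithm.

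## 1 Introduction

We study the problem of recovering growth and movement from snapshots of a population. A region of feature space may gain mass because individuals move into it or because its occupants multiply. Telling these apart is a basic difficulty in single-cell biology, where measuring a cell destroys it (Weinreb et al., 2018; Schiebinger et al., 2019).

Unbalanced OT settles the question by putting a price on each mechanism (Chizat et al., 2018; Liero et al., 2018). Yang & Uhler (2019) made the two mechanisms explicit as a transport map $T$ and a scaling factor $\xi$, learned them adversarially, and interpreted $\xi$ as biological growth. Their Example 3.1 also shows the weakness of this approach: changing the price of mass variation changes the answer. Recent statistical theory gives optimal rates for the pair selected by a fixed penalty (Ponnoprat et al., 2026), but that pair need not be the one that generated the data.

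Here we keep the assumption that mass moves optimally and drop the assumption that it grows optimally. In its place we use one extra bit per individual. Part of the source population carries an inherited mark, such as a fluorescent reporter, that does not affect the dynamics. Growth changes the density of the population, but it does not change the marked fraction along a line of descent. This gives one scalar equation for the $d$ components of $T$. We prove that, together with optimality, this equation is enough.

**Contributions.**

- We prove that two subpopulations determine $(T,\xi)$ in any dimension (Theorem 3.4). For a single-peaked label, the map may be discontinuous and $\xi$ may be any positive integrable function. For homeomorphic maps, any finite number of peaks is allowed. With two peaks and discontinuous maps, uniqueness can fail (Example B.2).
- We deduce identifiability from three unlabelled snapshots, and a consistency result that needs no growth penalty (Corollaries 3.5 and 3.6).
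- We give an estimator with error $n^{-1/(d+3)}\log n$ for a conical label. No estimator and no label that is smooth somewhere can improve the exponent (Theorem 4.1).

In addition, Appendix A proves identifiability from one label for the stochastic maps of entropic OT.

## 2 Preliminaries

**Notation.** Let $\mu,\nu$ be nonzero finite absolutely continuous measures on $\mathbb R^d$ with compact supports $\mathcal X,\mathcal Y$. We write $T_\#$ for pushforward and $W_1$ for the 1-Wasserstein distance. The cost $c\in C^1(\mathbb R^d\times\mathbb R^d)$ is known. It is *twisted in both variables*: the maps $y\mapsto\nabla_xc(x,y)$ and $x\mapsto\nabla_yc(x,y)$ are injective. Examples are $|x-y|^p$ with $p>1$.

**Optimal transport.** Let $\gamma$ be an optimal plan between absolutely continuous measures with supports $\mathcal X,\mathcal Y$. Kantorovich duality (Villani, 2009, Theorem 5.10) gives locally Lipschitz potentials on $\mathbb R^d$,
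$$u(x)=\min_{y\in\mathcal Y}\{c(x,y)-v(y)\},\qquad v(y)=\min_{x\in\mathcal X}\{c(x,y)-u(x)\}.$$
Their gap
$$D(x,y):=c(x,y)-u(x)-v(y)$$
is nonnegative on $\mathcal X\times\mathcal Y$ and vanishes on the support of $\gamma$. If $D(x,y)=0$ and $u$ is differentiable at $x$, then $\nabla u(x)=\nabla_xc(x,y)$, which determines $y$. The same holds with the variables exchanged. So $\gamma$ is induced by a map $T$ that has an almost everywhere inverse $R$. Neither map need be continuous.

**Unbalanced OT.** Yang & Uhler (2019) consider a stochastic map $T(x,z)$, with $z\sim\lambda$ atomless, and a scaling factor $\xi$. These specify the joint measure
$$\gamma=\big((x,z)\mapsto(x,T(x,z))\big)_\#(\xi\mu\times\lambda).$$
They minimize
$$\int c\,d\gamma+\int c_2(\xi)\,d\mu\quad\text{subject to}\quad T_\#(\xi\mu\times\lambda)=\nu. \tag{1}$$
For fixed $\xi$, only the first term depends on $T$. Hence, whatever the penalty $c_2$, the joint measure of a minimizer is optimal between its own marginals.

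## 3 Identifiable Unbalanced OT using Two Subpopulations

In this section we retain only the property that all penalties share. A *model* is a pair $(T,\xi)$, with $\xi\in L^1(\mu)$ and $\xi>0$ almost everywhere, whose joint measure is $c$-optimal between its marginals. Two models are equal if their joint measures are equal.

**Two subpopulations.** The data are decompositions $\mu=\mu_0+\mu_1$ and $\nu=\nu_0+\nu_1$ into nonnegative measures. A model is *consistent* if
$$T_\#(\xi\mu_i\times\lambda)=\nu_i,\qquad i=0,1. \tag{2}$$
The same pair acts on both parts, which expresses that the mark is neutral. By Section 2 a consistent model is deterministic, so we omit $\lambda$. Put $r=d\mu_1/d\mu$ and $s=d\nu_1/d\nu$, and call $r$ the *label*. Since $T_\#(r\xi\mu)=(r\circ R)\nu$, condition (2) is equivalent to
$$\xi\mu=R_\#\nu,\qquad r\circ R=s\quad\nu\text{-a.e.} \tag{3}$$
The second equation does not involve $\xi$. The following examples show what else is needed.

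**Example 3.1 (One population).** If $r$ is constant, the label carries no information. Every positive $\xi$ with $\int\xi\,d\mu=\nu(\mathcal Y)$ then explains the data, when paired with the optimal map from $\xi\mu$ to $\nu$.

**Example 3.2 (Symmetries).** Take the quadratic cost. If $\mu$ is uniform on a ball and $r$ is radial, precomposing $(T,\xi)$ with a rotation preserves (2). So optimality cannot be dropped. If $\mu=\nu$ is uniform on $[0,1]^2$ and $r=s$ depends only on $x_1$, then every increasing diffeomorphism $f$ of $[0,1]$ gives a consistent model $T=(x_1,f(x_2))$, $\xi=f'(x_2)$. So labels that are maximal along a ridge can fail.

**Admissible labels.** Let $r$ be continuous on $\mathcal X$. A *peak* is a local maximizer of $r$ on $\mathcal X$, not necessarily strict. A point $x\in\mathcal X$ is *critical* if
$$\limsup_{\mathcal X\ni x'\to x}\frac{r(x')-r(x)}{|x'-x|}\le0 .$$
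We call $r$ *admissible* if it has finitely many peaks and takes at most countably many values at critical points. This condition involves only the observed source population.

If $\mathcal X$ is a smooth domain and $r$ is smooth, then almost every linear perturbation of $r$ is admissible. Indeed, by Sard's theorem the perturbed function and its restriction to $\partial\mathcal X$ have finitely many stationary points. Every connected Lipschitz domain carries an admissible label with one peak: take a decreasing affine function of the geodesic distance to a point.

The key step is a maximum principle. All proofs are in the Appendix.

**Lemma 3.3.** *Let $r$ be admissible, and let $u,\tilde u$ be source potentials of two consistent models. Then $\tilde u-u$ attains both its maximum and its minimum over $\mathcal X$ at peaks of $r$.*

A label with $k$ peaks therefore reduces the ambiguity of Example 3.1 from an arbitrary function to at most $k-1$ real numbers. Our main result removes the rest.

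**Theorem 3.4.** *Let $r$ be admissible.*

*(i) If $r$ has one peak, there is at most one consistent model.*

*(ii) For any number of peaks, there is at most one consistent model whose map is a homeomorphism from $\mathcal X$ to $\mathcal Y$.*

Part (i) covers populations that split into separate fates, since it places no condition on the shape of $\mathcal Y$ or the continuity of $T$. One label works for all costs, targets and scaling factors. Part (ii) allows time to play the role of the label.

**Corollary 3.5 (Three snapshots).** *Let $\rho_0,\rho_1,\rho_2$ be positive continuous densities, of any total masses, on a convex body. Suppose $\rho_1/(\rho_0+\rho_1)$ is admissible. Then there is at most one pair $(T,\xi)$, with $T$ the gradient of a convex function and $\log\xi$ bounded, such that*
$$T_\#(\xi\rho_0)=\rho_1,\qquad T_\#(\xi\rho_1)=\rho_2 .$$

Uniqueness also implies that optimal plans which nearly fit both subpopulations are nearly correct. The measures $\mu^k$ below may be empirical.

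**Corollary 3.6 (Consistency).** *Let $r$ be admissible with one peak. Let $\gamma^k$ be measures on $\mathcal X\times\mathcal Y'$, with $\mathcal Y'$ compact, each optimal between its marginals. Suppose that:*

- *the first marginal of $\gamma^k$ is $\xi^k\mu^k$, where $\mu^k\to\mu$ weakly and $\sup_k\|\log\xi^k\|_\infty<\infty$;*
- *the second marginals of $\gamma^k$ and $r(x)\gamma^k$ converge weakly to $\nu$ and $\nu_1$.*

*Then a unique consistent model exists, and $\gamma^k$ converges weakly to its joint measure.*

**Relation to other approaches.** Lavenant et al. (2024) and Guan et al. (2026) prove identifiability of gradient diffusions from a curve of marginals when mass is conserved. Botvinick-Greenhouse & Yang (2026) recover a general diffeomorphism, without growth, from its action on finitely many densities. Their number of densities increases with the dimension. Several pairs of measures are also matched by one map in simultaneous OT (Wang & Zhang, 2022) and in domain translation (Shrestha & Fu, 2024). Forrow & Schiebinger (2021) combine OT with full lineage trees.

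The closest result on unknown growth is due to Nguyen & Malysheva (2026, Proposition 40). In continuous time, they show that a change of drift can be absorbed by growth exactly when it is orthogonal to the differences of the observed scores. This is the infinitesimal form of (3), and it suggests why our theorem holds. A smooth gradient perturbation $\nabla h$ would satisfy $\nabla h\cdot\nabla r=0$, so $h$ would be constant along the ascent lines of $r$. Across a finite time gap the equation is nonlinear, $s$ is only measurable, and such lines are not available. Lemma 3.3 replaces them. The peaks act as a uniqueness set, much like the Aubry set of a Hamilton–Jacobi equation (Fathi & Siconolfi, 2005), although that theory requires a continuous quasiconvex Hamiltonian.

## 4 Minimax Rates

In this section we determine the statistical price of not knowing the growth. Let $d\ge2$ and $c=|x-y|^2/2$. Let $\mu$ be the uniform probability on the closed unit ball $B$, and let $r$ be known. We normalize $\nu$ to mass one, since the overall growth is just the ratio of total masses.

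**Model class.** Fix $\Lambda\ge\max\{2,|B|,|B|^{-1}\}$. Let $\mathcal F$ consist of the functions $\varphi$ on $\mathbb R^d$ with $\Lambda^{-1}I\preceq\nabla^2\varphi\preceq\Lambda I$ in the distributional sense and with minimizer in $B$. The class $\mathcal P$ consists of the models for which:

- $R=T^{-1}=\nabla\varphi$ for some $\varphi\in\mathcal F$;
- $\nu$ has a $\Lambda$-Lipschitz density $p$ on $\mathcal Y=T(B)$, with $\Lambda^{-1}\le p\le\Lambda$.

The support $\mathcal Y$ is unknown. We observe $n$ independent pairs $(y_j,\ell_j)$, where $y_j\sim\nu$ and, given $y_j$, the mark $\ell_j$ is Bernoulli with mean $r(R(y_j))$. We estimate $T$ and the grown population $\xi\mu$.

**Theorem 4.1.** *(i) For $r(x)=(2-|x|)/3$, Algorithm 1 satisfies, for large $n$,*
$$\sup_{\mathcal P}\ \mathbb E\Big[\sup_B|\hat T-T|+W_1(\hat m,\xi\mu)\Big]\le C\,n^{-1/(d+3)}\log n .$$
*(ii) Let $r$ be any label that is $C^3$, with values in $(0,1)$, on some nonempty open subset of $B$. Then, for large $n$,*
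$$\inf_{\hat T}\sup_{\mathcal P}\mathbb E\|\hat T-T\|_{L^1(\mu)}\ge c_r\,n^{-1/(d+3)},\qquad \inf_{\hat m}\sup_{\mathcal P}\mathbb E\,W_1(\hat m,\xi\mu)\ge c_r\,n^{-1/(d+3)} .$$
*The constants $C$ and $c_r>0$ do not depend on $n$.*

For comparison, when growth is fixed by a KL penalty, the bound for bi-Lipschitz maps in $d\ge5$ is $n^{-1/d}$ up to logarithms (Ponnoprat et al., 2026). Learning the growth from one bit thus costs three dimensions in the exponent.

**Algorithm.** For the conical label, (3) is the eikonal equation $|\nabla\varphi|=2-3s$. We estimate its right-hand side by kernel regression and solve it by shortest paths. Fix a smooth even probability density $K$ supported in $B$, and put $K_\delta=\delta^{-d}K(\cdot/\delta)$.

> **Algorithm 1: Transport and growth from a binary label**
>
> **Input:** samples $(y_j,\ell_j)$; bandwidth $\delta=(\log n/n)^{1/(d+3)}$.
>
> 1. Set $\hat p(y)=\frac1n\sum_jK_\delta(y-y_j)$ and $\hat\sigma(y)=\frac1{n\hat p(y)}\sum_jK_\delta(y-y_j)(2-3\ell_j)$.
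> 2. Set $\Omega=\{\hat p\ge\frac1{2\Lambda},\ \hat\sigma\le1-3\Lambda\delta\}$. Let $\hat y$ minimize $\hat\sigma$ on $\Omega$.
> 3. Set $q=(\hat\sigma^2+\delta^2)^{1/2}$. Let $\hat\varphi(y)$ be the infimum of $\int q\,|dy|$ over paths in $\Omega$ from $\hat y$ to $y$.
> 4. Set $\Omega'=\Omega\cap\{\hat\sigma\le1-9\Lambda\delta\}$. Choose $\bar\varphi\in\mathcal F$ minimizing $\sup_{\Omega'}|\bar\varphi-\hat\varphi|$ to within $\delta^2$. If a step is undefined, take $\bar\varphi=|y|^2/2$.
>
> **Output:** $\hat T=(\nabla\bar\varphi)^{-1}$, and the empirical measure $\hat m$ of the points $\nabla\bar\varphi(y_j)$.

The regression estimate has bias of order $\delta$ and noise of order $\delta^{3/2}$, yet $\hat\varphi$ has error $O(\delta^2\log n)$. The bias is absorbed by smoothing $\varphi$, and the noise averages out along paths. We do not determine the optimal power of the logarithm.

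# APPENDIX

## A Stochastic Transport Maps

In this section one ancestor may have descendants at many locations. Let $c=|x-y|^2/2$ and fix a known $\epsilon>0$. An *$\epsilon$-model* is a pair $(T,\xi)$, with $\log\xi$ bounded, whose joint measure is the entropic optimal plan between $\xi\mu$ and $\nu$. Equivalently,
$$d\gamma=a(x)b(y)e^{x\cdot y/\epsilon}\,\xi(x)\,d\mu(x)\,d\nu(y)$$
with $a,b$ positive and continuous. We place a Gaussian spot of label at a generic location.

**Theorem A.1.** *Fix an $\epsilon$-model and a measurable $r_0:\mathcal X\to[0,\frac12]$. Put $r_z(x)=r_0(x)+\frac12e^{-|x-z|^2}$. For Lebesgue-almost every $z\in\mathbb R^d$, no other $\epsilon$-model is consistent with the data that this model generates from the label $r_z$.*

The exceptional set does not depend on the competing model. The proof compares zeros of entire functions, as is customary in phase retrieval.

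*Proof.* Put $m=a\xi\mu$ and $L[m](\theta)=\int e^{\theta\cdot x}dm(x)$ for $\theta\in\mathbb C^d$. Fix a countable dense set of real unit vectors $e$. Each function $F(\zeta)=L[m](\zeta e)$ is entire with $F(0)>0$. So $L[m]$ has countably many zeros $\theta$ on the union of these complex lines.

For each such $\theta$, the function $z\mapsto L[r_zm](\theta)$ is a constant plus a Gaussian convolution of the nonzero measure $e^{\theta\cdot x}m$. That convolution is real analytic, is not identically zero, and vanishes at infinity. Hence the function is nonconstant and its zero set is null. Fix $z$ outside these countably many null sets, and write $r=r_z$.

Let $\tilde m$ come from another consistent $\epsilon$-model. Then $\tilde m\le Cm$ for some $C$. For $\nu$-almost every $y$,
$$s(y)=\frac{L[rm](y/\epsilon)}{L[m](y/\epsilon)}=\frac{L[r\tilde m](y/\epsilon)}{L[\tilde m](y/\epsilon)} .$$
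Since $\nu$ is absolutely continuous, analyticity gives $L[rm]L[\tilde m]=L[r\tilde m]L[m]$ on $\mathbb C^d$. Fix $e$ and put $\tilde F(\zeta)=L[\tilde m](\zeta e)$. On this line $L[rm]$ and $L[m]$ have no common zero, so $Q=\tilde F/F$ is entire. On the real axis, $0<Q\le C$.

We use Krein's theorem (Rosenblum & Rovnyak, 1994, Chapter 6). It states that an entire function which is a quotient of bounded holomorphic functions in each half-plane $\pm\operatorname{Re}\zeta>0$ has exponential type
$$\max_\pm\ \limsup_{t\to\infty}\ t^{-1}\log|Q(\pm t)| .$$
It applies because, for large $M$, the functions $e^{\mp M\zeta}F$ and $e^{\mp M\zeta}\tilde F$ are bounded in these half-planes. Thus $Q$ has type zero. Being bounded on a line, it is constant by the Phragmén–Lindelöf theorem.

The constant $Q(0)=\tilde m(\mathcal X)/m(\mathcal X)$ does not depend on $e$. By density of the directions and uniqueness of Laplace transforms, $\tilde m=Q(0)m$. The two joint measures therefore have the same conditional law of $x$ given $y$. They also share the second marginal $\nu$, so they are equal. ∎

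## B Supplement to Section 3

### B.1 The maximum principle

Take two consistent models, and mark the objects of the second with tildes. Put
$$h=\tilde u-u,\qquad k=v-\tilde v,\qquad S=\tilde R\circ T .$$
Then $h(x)-k(y)=D(x,y)-\tilde D(x,y)$.

Since $\xi>0$, the preimage under $T$ of a $\nu$-null set is $\mu$-null. By (3), $\mu$-almost every $x'$ therefore satisfies
$$D(x',Tx')=0,\qquad\tilde D(Sx',Tx')=0,\qquad r(Sx')=r(x'). \tag{4}$$
For such $x'$ we have $h(Sx')\ge k(Tx')$. For every $x\in\mathcal X$ we have $k(Tx')\ge h(x)-D(x,Tx')$. Hence
$$h(Sx')\ge h(x)-D(x,Tx')\qquad\text{for all }x\in\mathcal X. \tag{5}$$

The idea is to move from $x$ to a nearby point $x'$ with a higher label. At a kink, $h$ may fall at first order. The jump from $x'$ to $Sx'$ recovers this loss and keeps the label. The following statement gives Lemma 3.3 on taking $E=\mathcal X$ and then exchanging the models.

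**Lemma B.1.** *Let $r$ be admissible. Let $E$ be a nonempty compact, relatively open subset of $\{r\ge\tau\}$, with $Sx\in E$ for $\mu$-almost every $x\in E$. Then $\max_Eh$ is attained at a peak.*

*Proof.* Let $\bar t=\max_Er$. Every maximizer of $r$ on $E$ is a peak, because $E$ is relatively open in $\{r\ge\tau\}$. Let $a$ be the largest value of $h$ at a peak in $E$, and set
$$M(t)=\max\Big\{a,\ \max_{E\cap\{r\ge t\}}h\Big\},\qquad \tau\le t\le\bar t .$$
Then $M(\bar t)=a$. The function $M$ is nonincreasing, and it is left-continuous by compactness. We show that it is constant.

Fix $t<\bar t$. If $M(t)=a$, or if the inner maximum is attained where $r>t$, then $M$ is constant immediately to the right of $t$. Otherwise $M(t)=h(x)$ for some $x\in E$ that has $r(x)=t$ and is not a peak. Choose $x_j\to x$ in $\mathcal X$ with $t_j:=r(x_j)>t$. If $t$ is not a critical value, we can also require
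$$t_j-t>\kappa|x_j-x|$$
for some fixed $\kappa>0$.

These strict inequalities persist under small changes of $x_j$ within $\mathcal X$, and nearby points with $r>t$ lie in $E$. As $\mathcal X$ is the support of $\mu$, we may assume that each $x_j$ satisfies (4) and $Sx_j\in E$.

Pass to a subsequence along which $y_j=Tx_j$ converges to some $y\in\mathcal Y$. Then $D(x,y)=0$ by continuity. Since $D(x_j,y)\ge0$ and $D(x_j,y_j)=0$,
$$\begin{aligned}D(x,y_j)&\le D(x,y_j)-D(x_j,y_j)-D(x,y)+D(x_j,y)\\&=[c(x,y_j)-c(x_j,y_j)]-[c(x,y)-c(x_j,y)]\\&=o(|x_j-x|).\end{aligned}$$
The last step uses the continuity of $\nabla_xc$. By (4) and (5),
$$M(t)\ge M(t_j)\ge h(Sx_j)\ge M(t)-o(|x_j-x|).$$

It follows that $M$ is right-continuous at every $t<\bar t$. It also follows that its upper right Dini derivative is zero at every noncritical $t$. A continuous function whose upper right Dini derivative is nonnegative outside a countable set is nondecreasing (Saks, 1937, Chapter VI). Hence $M\equiv a$. ∎

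### B.2 Uniqueness

*Proof of Theorem 3.4.* We first record the following fact.

$(\ast)$ If $h$ takes finitely many values on a relatively open set $U\subset\mathcal X$, then $T=\tilde T$ almost everywhere on $U$.

Indeed, $h$ is then locally constant on $U$. So $\nabla u=\nabla\tilde u$ at every Lebesgue density point of $U$ where both gradients exist, and the twist condition gives $(\ast)$. When $U=\mathcal X$ we also get $R=\tilde R$, and then $\xi=\tilde\xi$ by (3).

(i) By Lemma 3.3, the maximum and minimum of $h$ both equal its value at the only peak. Apply $(\ast)$ with $U=\mathcal X$.

(ii) Now $S=\tilde T^{-1}\circ T$ is a homeomorphism of $\mathcal X$. By continuity, (4) and (5) hold everywhere. In particular,
$$r\circ S=r,\qquad h\circ S\ge h.$$
Let $V$ be the finite set of values of $h$ at peaks. Put $A_t=\{r\ge t\}$ and
$$t_*=\inf\{t\in\mathbb R:h(A_t)\subset V\}.$$
By $(\ast)$ it suffices to show that $t_*=-\infty$. Suppose that $t_*$ is finite.

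Let $U=\{r>t_*\}$. Then $h(\overline U)\subset V$, and $S$ is the identity on $\overline U$ by $(\ast)$. The points of $A_{t_*}\setminus\overline U$ are peaks. They form a finite set that $S$ permutes, so $h\circ S\ge h$ forces equality there. Thus $h\in V$ and $h\circ S=h$ on all of $A_{t_*}$.

Choose $\eta>0$ so that distinct elements of $V$ are more than $3\eta$ apart. By compactness there is $\tau<t_*$ such that
$$\operatorname{dist}(h,V)<\eta\quad\text{and}\quad|h\circ S-h|<\eta\qquad\text{on }A_\tau .$$
The sets $E_a=\{x\in A_\tau:|h(x)-a|<\eta\}$, for $a\in V$, partition $A_\tau$ into compact, relatively open pieces. The map $S$ is a bijection of $A_\tau$ that sends each piece into itself. So $S^{-1}$ preserves each piece too.

Apply Lemma B.1 to each nonempty $E_a$, with the models in both orders. The extrema of $h$ on $E_a$ are attained at peaks, where $h=a$. Hence $h(A_\tau)\subset V$, which contradicts the definition of $t_*$. ∎

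*Proof of Corollary 3.5.* Take the quadratic cost, $(\mu_0,\mu_1)=(\rho_0,\rho_1)$ and $(\nu_0,\nu_1)=(\rho_1,\rho_2)$. Any pair as in the statement is a consistent model. Its map is the Brenier map between two densities that are bounded above and away from zero on a convex body. By Caffarelli (1992), such a map and its inverse are Hölder continuous up to the boundary. Theorem 3.4(ii) applies. ∎

*Proof of Corollary 3.6.* The masses of $\gamma^k$ converge to $\nu(\mathcal Y)>0$, so the sequence is weakly precompact. Let $\gamma$ be a limit point. It is optimal between its marginals, by stability of optimal plans under weak convergence (Villani, 2009, Theorem 5.20). Its first marginal lies between two positive multiples of $\mu$. Since $r$ is continuous, the second marginals of $\gamma$ and $r\gamma$ are $\nu$ and $\nu_1$. So $\gamma$ comes from a consistent model, which is unique by Theorem 3.4(i). ∎

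### B.3 Sharpness

**Example B.2 (Two peaks and discontinuous maps).** Take the quadratic cost. Let $\mu$ be Lebesgue measure on the two triangles
$$\mathcal X=\{(t,x_2):0\le t\le1,\ -t\le|x_2|-3\le3t\}.$$
The label $r=(2-t)/3$ is admissible, with peaks at $(0,\pm3)$. Write $z_\pm=\pm x_2-3$. For a large constant $J$, let $T$ be the gradient of the convex function
$$\frac{t^2}2+\max\Big\{4z_+^2,\ \ (z_+-3t)^2+J(z_+-t),\ \ \tfrac12(z_--3t)^2+J(z_--t+3)\Big\}.$$

The third entry is the largest on the lower triangle and is never the largest on the upper one. The second entry minus the first equals $(z_+-t)(J-3z_+-9t)$, so the upper triangle is split along $z_+=t$. On each of the three pieces, $T$ is affine and invertible. It maps the slice of $\mathcal X$ at level $t$ onto the three segments
$$\{(t,y):|y|\le8t\},\qquad\{(t-J-3y,\ \pm(J+y)):-4t\le y\le0\}.$$

With $\xi=\det\nabla T$, the target $\nu$ is Lebesgue measure on three disjoint triangles. The union of the segments is symmetric under reflection of the second coordinate, for each $t$. So all four measures $\mu_i,\nu_i$ are symmetric, and the reflected model is also consistent. It differs from $(T,\xi)$, because it fills the middle target triangle from the lower source triangle.

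## C Supplement to Section 4

### C.1 Upper bound

*Proof of Theorem 4.1(i).* Implicit constants depend only on $d,\Lambda,K$, and $n$ is large. Normalize $\min\varphi=0$. Put
$$\sigma=|\nabla\varphi|,\qquad\sigma_\delta=\sigma*K_\delta,\qquad\varphi_\delta=\varphi*K_\delta,\qquad g=|\nabla\varphi_\delta| .$$
The function $\sigma$ is $\Lambda$-Lipschitz, and both $\sigma_\delta$ and $g$ are within $\Lambda\delta$ of it. The function $\varphi_\delta$ obeys the same Hessian bounds as $\varphi$. Also $|\varphi_\delta-\varphi|\lesssim\delta^2$ and $|\nabla^3\varphi_\delta|\lesssim\delta^{-1}$.

Let $y_*$ minimize $\varphi_\delta$. All estimates below are on a ball about $y_*$, of constant radius, that contains the unit neighbourhood of $\mathcal Y$. Write $\mathcal Y_a=\{\sigma\le1-a\Lambda\delta\}$. The ball of radius $\delta$ about any point of $\mathcal Y_1$ lies in $\mathcal Y$.

The variables $\eta_j=2-3\ell_j-\sigma(y_j)$ are bounded and have mean zero given $y_j$. Define
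$$N(y)=\frac1n\sum_jK_\delta(y-y_j)\frac{\eta_j}{p(y_j)},\qquad F=\sigma_\delta N .$$

**Step 1: concentration.** Let $G(y;z,\ell)$ be deterministic and Lipschitz in $y$, with a constant polynomial in $n$. Suppose $|G|\le b$, where $b\ge1$, and $\int_{\mathcal Y}\max_\ell|G(y;z,\ell)|\,dz\le m$. Then $G(y;y_1,\ell_1)$ has variance $O(bm)$. Recall that $\log n/n=\delta^{d+3}$. Bernstein's inequality and a union bound over a net of polynomial size give, with probability at least $1-n^{-2}$,
$$\sup_y\Big|\frac1n\sum_jG(y;y_j,\ell_j)-\mathbb E\,G(y;y_1,\ell_1)\Big|\lesssim(bm\,\delta^{d+3})^{1/2}+b\,\delta^{d+3}. \tag{6}$$
We use (6) a bounded number of times and work on the event where all these bounds hold. For $K_\delta$ times a bounded factor, the bound is $O(\delta^{3/2})$. With an additional factor of size $O(\delta)$, it is $O(\delta^{5/2})$.

**Step 2: the regression estimate.** By (6), $|N|\lesssim\delta^{3/2}$, and $\hat p=p+O(\delta)$ on $\mathcal Y_1$. Moreover,
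$$\hat p(y)\big(\hat\sigma(y)-\sigma(y)\big)=\frac1n\sum_jK_\delta(y-y_j)\big(\sigma(y_j)-\sigma(y)\big)+\frac1n\sum_jK_\delta(y-y_j)\eta_j .$$
The first term is at most $\Lambda\delta\hat p(y)$ in absolute value, and the second is $O(\delta^{3/2})$. So $|\hat\sigma-\sigma|\le2\Lambda\delta$ wherever $\hat p\ge1/(2\Lambda)$. Consequently,
$$\mathcal Y_5\subset\Omega\subset\mathcal Y_1,\qquad\mathcal Y_{11}\subset\Omega'\subset\mathcal Y_7,\qquad|\hat y-y_*|\lesssim\delta. \tag{7}$$
For the last bound, $\hat\sigma(\hat y)\le\hat\sigma(T(0))\le2\Lambda\delta$ gives $g(\hat y)\lesssim\delta$.

On $\mathcal Y_1$, (6) and the Lipschitz bound on $p$ show that the two terms equal
$$p\,(\sigma_\delta-\sigma)+O(\delta^2)\qquad\text{and}\qquad p\,N+O(\delta^{5/2}).$$
Both are $O(\delta)$. Dividing by $\hat p=p+O(\delta)$ gives $\hat\sigma=\sigma_\delta+N+O(\delta^2)$.

Let $Z\sim K$. The differences $\sigma^2*K_\delta-\sigma_\delta^2$ and $\sigma^2*K_\delta-g^2$ are the variance of $\sigma(y-\delta Z)$ and the total variance of $\nabla\varphi(y-\delta Z)$. Both lie in $[0,\Lambda^2\delta^2]$. Hence $\sigma_\delta^2=g^2+O(\delta^2)$, and
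$$q^2=g^2+2F+O(\delta^2)\qquad\text{on }\Omega. \tag{8}$$

**Step 3: the gradient flow.** Let $\Phi_t$ be the flow of $-\nabla\varphi_\delta$. The derivative bounds on $\varphi_\delta$ and the variational equations give
$$|\nabla\Phi_t|\le e^{-t/\Lambda},\qquad|\nabla^2\Phi_t|\lesssim\delta^{-1}e^{-t/\Lambda},\qquad e^{-\Lambda t}g\le g\circ\Phi_t\le e^{-t/\Lambda}g .$$
By convexity,
$$g(y)\,|y-\Phi_ty|\ge\varphi_\delta(y)-\varphi_\delta(\Phi_ty)=\int_0^tg(\Phi_\tau y)^2d\tau\ge g(y)^2\,\frac{1-e^{-2\Lambda t}}{2\Lambda}.$$
The arc from $y$ to $\Phi_ty$ has length at most $\Lambda g(y)(1-e^{-t/\Lambda})$, which is therefore at most $2\Lambda^2|y-\Phi_ty|$. So a trajectory has length $O(\delta)$ inside any ball of radius $\delta$:
$$\int_0^\infty g(\Phi_ty)\,\mathbf 1\{|\Phi_ty-z|\le\delta\}\,dt\lesssim\delta. \tag{9}$$

**Step 4: a corrector.** We absorb the term $F$ in (8) by perturbing $\varphi_\delta$, in the spirit of homogenization (Evans, 1989). Define
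$$w(y)=\int_0^\infty\big[F(\Phi_ty)-F(y_*)\big]dt .$$
Then $w(y_*)=0$ and $\nabla w\cdot\nabla\varphi_\delta=F-F(y_*)$. Since $\sigma_\delta(y_*)\lesssim\delta$, we have $|F(y_*)|\lesssim\delta^{5/2}$. We claim that
$$|\nabla w|\lesssim\delta,\qquad|w|\lesssim\delta^2\log n. \tag{10}$$

For the first bound, write $\nabla w(y)=\frac1n\sum_jG(y,y_j)\eta_j/p(y_j)$, where
$$G(y,z)=\int_0^\infty\nabla\Phi_t(y)^{\top}\,\nabla\big[\sigma_\delta K_\delta(\cdot-z)\big](\Phi_ty)\,dt .$$
This kernel is deterministic, and Step 3 gives it a polynomial Lipschitz constant in $y$. We have
$$\big|\nabla[\sigma_\delta K_\delta(\cdot-z)]\big|\lesssim\delta^{-d-1}(g+\delta)\,\mathbf 1\{|\cdot-z|\le\delta\}.$$
With (9) and the decay of $\nabla\Phi_t$, this gives $|G|\lesssim\delta^{-d}$ and $\int|G|\,dz\lesssim\delta^{-1}$. Now (6) yields $|\nabla w|\lesssim\delta$.

For the second bound, take $t_0=\Lambda\log(1/\delta)$ and write
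$$w(y)=\int_0^{t_0}F(\Phi_ty)\,dt-t_0F(y_*)+w(\Phi_{t_0}y).$$
The middle term is $O(\delta^2)$. So is the last, because $|\Phi_{t_0}y-y_*|\lesssim\delta$. The first is a centred average with kernel
$$\int_0^{t_0}\sigma_\delta(\Phi_ty)K_\delta(\Phi_ty-z)\,dt .$$
By (9), this kernel is $O(\delta^{1-d}\log n)$, and its integral in $z$ is $O(1)$. Another use of (6) proves (10).

Set $\psi=\varphi_\delta-\varphi_\delta(y_*)+w$. By (8) and (10), on $\Omega$,
$$|\psi-\varphi|\lesssim\delta^2\log n,\qquad\big||\nabla\psi|^2-q^2\big|\le C_1\delta^2,\qquad|\psi|\le C_2q^2. \tag{11}$$
The last bound follows from $|\psi(y)|\lesssim|y-y_*|^2+\delta|y-y_*|$ and $|y-y_*|\le\Lambda g(y)\lesssim q(y)$.

**Step 5: comparison with shortest paths.** Put $\beta=C_1C_2\delta^2$. Define the $C^1$ function $H$ by $H(a)=0$ for $a\le\beta$, and
$$H(a)=a-\beta-\beta\log(a/\beta)\qquad\text{for }a>\beta .$$
At points of $\Omega$ where $\psi>\beta$, (11) gives
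$$|\nabla(H\circ\psi)|=\Big(1-\frac\beta\psi\Big)|\nabla\psi|\le\Big(1-\frac{C_1\delta^2}{q^2}\Big)\Big(1+\frac{C_1\delta^2}{q^2}\Big)q\le q .$$
Elsewhere this gradient vanishes. Also $|\psi(\hat y)|\lesssim\delta^2$. Integrating along any path in $\Omega$ gives
$$\hat\varphi(y)\ge H(\psi(y))-H(\psi(\hat y))\ge\psi(y)-C\delta^2\log n .$$

For the reverse inequality, let $y\in\Omega'$. Since $g$ decreases along the flow, (7) shows that the trajectory of $y$ stays in $\mathcal Y_5\subset\Omega$. Choose $C_3$ so that $|\nabla w|\le C_3\delta/2$. Where $g\ge C_3\delta$, the unit vector $e=\nabla\varphi_\delta/g$ satisfies
$$\nabla\psi\cdot e\ge g/2,\qquad q^2\le(\nabla\psi\cdot e)^2+C\delta^2 .$$
Hence $q\le\nabla\psi\cdot e+C\delta^2/g$ there.

Follow the trajectory to the first point $y'$ where $g\le C_3\delta$. This takes time $O(\log n)$, and arc length is $g\,dt$. So the arc costs at most $\psi(y)-\psi(y')+C\delta^2\log n$. Both $y'$ and $\hat y$ are within $O(\delta)$ of $y_*$. Thus $|\psi(y')|\lesssim\delta^2$, and the segment from $y'$ to $\hat y$ lies in $\Omega$ and costs $O(\delta^2)$. Combining the two inequalities with (11),
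$$\sup_{\Omega'}|\hat\varphi-\varphi|\lesssim\delta^2\log n .$$

**Step 6: the map and the growth.** Since $\varphi\in\mathcal F$, we obtain $|\bar\varphi-\varphi|\lesssim\delta^2\log n$ on $\mathcal Y_{11}$. Put $\alpha=\delta\sqrt{\log n}$. If the ball of radius $\alpha$ about $y$ lies in $\mathcal Y_{11}$, Taylor's formula and the Hessian bounds give
$$|\nabla\bar\varphi(y)-\nabla\varphi(y)|\lesssim\alpha^{-1}\delta^2\log n+\alpha\lesssim\alpha .$$
Every point $T(x)\in\mathcal Y$ is within $O(\alpha)$ of such a centre, namely $T((1-C\alpha)x)$ for large $C$. Both gradients are Lipschitz, so the bound holds on all of $\mathcal Y$. Strong convexity of $\bar\varphi$ then gives
$$|\hat T(x)-T(x)|\le\Lambda\,|\nabla\varphi(Tx)-\nabla\bar\varphi(Tx)|\lesssim\alpha .$$

Let $\nu_n$ be the empirical measure of the $y_j$. By (3),
$$W_1(\hat m,\xi\mu)\lesssim\alpha+W_1(\nu_n,\nu).$$
For $d\ge2$ and bounded support, $\mathbb E\,W_1(\nu_n,\nu)\lesssim n^{-1/d}\log n$ (Fournier & Guillin, 2015). The exceptional event has probability $O(n^{-2})$, and both losses are bounded on it. Finally, $\alpha\le n^{-1/(d+3)}\log n$. ∎

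### C.2 Lower bound

*Proof of Theorem 4.1(ii).* We perturb the identity inside thin tubes that follow the gradient lines of $r$. Put $\delta=n^{-1/(d+3)}$. Constants may now depend on $r$.

Choose a small open set $U$, compactly contained in the interior of the set where the hypothesis on $r$ holds. We can choose it with a $C^2$ chart $(z_1,z')$ onto a box such that $\nabla r\cdot\nabla z_i=0$ for $i\ge2$. Near a point where $\nabla r\ne0$, this is the flow-box theorem. If there is no such point, Cartesian coordinates work.

Take fixed nonzero smooth bumps $\chi_1,\chi_2$ and a grid of $J\asymp\delta^{1-d}$ points $a_j$ such that the functions
$$f_j=\chi_1(z_1)\,\chi_2\big((z'-a_j)/\delta\big)$$
have disjoint supports in a fixed compact subset of $U$. Each support has volume $O(\delta^{d-1})$, and
$$|\nabla f_j|\lesssim\delta^{-1},\qquad|\nabla^2f_j|\lesssim\delta^{-2},\qquad|\nabla r\cdot\nabla f_j|\lesssim1,\qquad\int|\nabla f_j|^2\gtrsim\delta^{d-3}.$$

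For $\omega\in\{0,1\}^J$ and a small constant $\kappa>0$, let
$$\varphi_\omega(y)=\frac{|y|^2}2+\kappa\delta^2\sum_j\omega_jf_j(y).$$
Its Hessian lies between $I/2$ and $2I$. The diffeomorphism $R_\omega=\nabla\varphi_\omega$ is the identity outside $U$, so it maps $B$ onto $B$. Take $\nu=\mu$, $T_\omega=R_\omega^{-1}$ and $\xi_\omega\mu=(R_\omega)_\#\nu$. These models belong to $\mathcal P$, and $\xi_\omega\le2^d$.

**Closeness of the data.** The displacement $R_\omega(y)-y$ is $O(\kappa\delta)$, but its inner product with $\nabla r(y)$ is $O(\kappa\delta^2)$. Hence
$$r(R_\omega y)=r(y)+O(\kappa\delta^2).$$
If $\omega,\omega'$ differ in one coordinate, their Bernoulli means differ only on one tube, where they stay away from $0$ and $1$. The Kullback–Leibler divergence between the laws of the two samples is therefore
$$O\big(n\,\kappa^2\delta^4\,\delta^{d-1}\big)=O(\kappa^2).$$

**Separation of the models.** Let $\omega,\omega'$ have Hamming distance $k$, and put $f=\delta\sum_j(\omega_j-\omega_j')f_j$. Then
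$$|\nabla f|\lesssim1,\qquad|\nabla^2f|\lesssim\delta^{-1},\qquad R_\omega-R_{\omega'}=\kappa\delta\nabla f .$$
On the segment from $R_{\omega'}y$ to $R_\omega y$, the gradient of $f$ equals $\nabla f(y)+O(\kappa)$. Thus, for small $\kappa$,
$$\int(f\circ R_\omega-f\circ R_{\omega'})\,d\nu\ge\kappa\delta\int\big(|\nabla f|^2-C\kappa|\nabla f|\big)d\nu\gtrsim\kappa\delta^dk .$$
Since $f$ has a bounded Lipschitz constant,
$$\kappa\delta^dk\lesssim W_1(\xi_\omega\mu,\xi_{\omega'}\mu)\le\int|R_\omega-R_{\omega'}|\,d\nu\lesssim\|T_\omega-T_{\omega'}\|_{L^1(\mu)} .$$
The last step uses $|R_\omega-R_{\omega'}|\le2|T_\omega-T_{\omega'}|\circ R_\omega$ and $\xi_\omega\le2^d$.

Fix $\kappa$ so small that neighbouring sample laws are within $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that every estimator of $\omega$ has worst-case expected Hamming error at least $J/4$. Round any $\hat T$ or $\hat m$ to the nearest model in the family. By the triangle inequality, both minimax risks are at least a constant times $\kappa\delta^dJ\asymp\delta$. ∎
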